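# Pattern Classification with Bounded Features and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification when the training features carry additive noise of unknown distribution, with no replicates, clean data or noise sample. The features lie in a known $d$-dimensional cube and the class densities have known Hölder smoothness $s$. The unknown noise consists of known independent blocks of fewer than $s$ coordinates, which is no restriction if $s>d$. For an explicit open dense set of distributions, and noise whose characteristic function decays with polynomial order $\gamma$, we construct a rule with excess risk $O(n^{-s(1+\alpha)/(2s+2\gamma+d)})$, where $\alpha$ is the margin exponent. The rule uses neither $\gamma$ nor $\alpha$. For two classes, $\alpha\in\{0,1\}$ and suitable bounded noise, this rate cannot be improved even if the noise law is known. A second rule attains $(\log\log n/\log n)^{s(1+\alpha)}$ without any decay assumption. If $s<d$ and the noise has no block structure, no polynomial rate holds uniformly near any smooth positive two-class distribution with an interior decision boundary.

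## 1 Introduction

Training data are often recorded by a cruder instrument than the one with which the classifier is later used. A rule that ignores the measurement error is then inconsistent in general. Pawlak and Siu [1] removed this defect with a deconvolution kernel. Their main result, Theorem 2 of [1], gives excess risk of order $n^{-2/(4+d+2\gamma)}$ for twice differentiable distributions, when the characteristic function of the noise decays like $|t|^{-\gamma}$. For Gaussian noise they state the order $1/\log n$, and they conjecture that faster rates are possible. These are the rates familiar from density deconvolution [2].

Loustau and Marteau [3] added a margin condition. For two classes, Lebesgue densities and noise with independent coordinates, they obtained $n^{-s(1+\alpha)/(s(2+\alpha)+2\gamma+d)}$. Their lower bound of this order concerns a specially constructed dominating measure. All these rules need the exact noise law, and removing this requirement is posed as an open problem in [4].

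In related estimation problems an unknown noise law is handled through a noise sample [5], replicates [6] or symmetry [7]. Identification without side information is studied for regression in [8]. The result closest to ours is that of Gassiat, Le Corff and Lehéricy [9]. They recover a density with two dependent components under unknown noise with independent components. For compact support their $L^2$ rate is $(\log\log n/\log n)^s$.

We show that, for generic distributions on a known cube, the class labels can replace knowledge of the noise with no loss in the polynomial rate. The starting point is that all classes are blurred by the same noise. This is the cross-relation principle of multichannel blind deconvolution, where the absence of common zeros identifies finite filters [10], [11]. Its one-dimensional continuous counterpart is the resultant operator [12]. Our contributions are a multivariate stability theorem in the supremum norm, the resulting classification rates, and the smoothness threshold at which they break down. We pass from pointwise error to excess risk as Audibert and Tsybakov [13] do, and the gain over [3] for known noise is essentially due to their argument.

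### 1.1 Statistical Classification Problem

Let $\theta\in\{1,\dots,c\}$, $c\ge2$, be the class of a feature vector $X\in Q=[0,1]^d$. Let $p$ be the density of $X$ and $p_j$ the posterior probabilities. Put $f_j=p_jp$ and $f=(f_1,\dots,f_c)$.

We write $C^s$ for the space of functions on $Q$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Put $\ell(h)=\sum_j\int h_j$, and let $\mathcal F^s$ be the set of nonnegative vector functions $f\in C^s$ with $\ell(f)=1$.

With $\Delta_j=\max_i f_i-f_j$, the probability of error of a rule $\psi$ exceeds the Bayes risk $R^*$ by
$$R(\psi)-R^*=\sum_j\int_Q\Delta_j(x)\,\mathbf 1(\psi(x)=j)\,dx. \tag{1.1}$$
The margin condition with exponent $\alpha\ge0$ is
$$\mathrm{Leb}\{x\in Q:\ 0<\Delta_j(x)\le y\}\le C_0y^\alpha\quad\text{for all } y>0 \text{ and all } j. \tag{M}$$
It always holds with $\alpha=0$.

### 1.2 Classification with Unknown Noise

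The pattern to be classified is clean. The training set consists of $n$ independent copies $(\theta_i,\tilde X_i)$ of $(\theta,X+\varepsilon)$, where $\varepsilon$ is independent of $(\theta,X)$.

We are given a partition of the coordinates into blocks for which the corresponding subvectors of $\varepsilon$ are independent. On one block $B_0$, possibly empty, the noise law is known. The other blocks, denoted by $B$, are called *unknown*, and $q$ is their largest size. Three cases are of main interest:

- $q=0$: the noise law is known, as in [1].
- $q=1$: the noise has independent coordinates, as in [3], but their laws are unknown.
- $q=d$: the joint noise law is unknown.

We write $f^B$ for $f$ integrated over the coordinates outside $B$. The characteristic function of $\varepsilon$ is $\phi$, and its factors are $\phi_{B_0}$ and $\phi_B$.

Functions on $Q$ are extended by zero to the torus $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$, whose frequencies form the lattice $\Lambda=\pi\mathbb Z^d$. Let $|\cdot|$ be the Euclidean norm and $\|t\|=\max_k|t_k|$. Put $\Lambda_T=\{t\in\Lambda:\|t\|\le T\}$ and
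$$\hat h(t)=\int e^{it\cdot x}h(x)\,dx,\qquad w(t)=\prod_k(1-it_k),\qquad \langle a,K\rangle=2^{-d}\sum_{t\in\Lambda}a(t)\overline{\hat K(t)}.$$
Thus $\langle\hat h,K\rangle=\int hK$ for real $K$. For complex vectors, $a^\dagger=a^*/|a|^2$ and $a\wedge b=(a_ib_j-a_jb_i)_{i<j}$.

Choose $\varphi_i\in C_c^\infty(0,1)$ with $\int y^j\varphi_i(y)\,dy=\mathbf 1(i=j)$ for $0\le i,j\le\lceil s\rceil$. For an integer $N$ and $x\in[l/N,(l+1)/N)$, the kernel
$$y\mapsto N\sum_i(Nx-l)^i\varphi_i(Ny-l)$$
defines a projection onto piecewise polynomials. Let $\Pi_k$ be this projection in coordinate $k$. Put $\Pi=\Pi_1\cdots\Pi_d$ and write $\Pi h(x)=\int hK_x$. Let $V_N$ be the range of $\Pi$ on $\mathbb R^c$-valued functions. Scaling and Taylor's formula give, for every $M$,
$$\|K_x\|_1\le C,\qquad |\hat K_x(t)|\le C_M(1+\|t\|/N)^{-M},\qquad \|h-\Pi h\|_\infty\le CN^{-s}\|h\|_{C^s}. \tag{1.2}$$
The same notation is used within each block.

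## 2 Recovery of the Class Densities from Distorted Distributions

We first suppose that the law of $(\theta,\tilde X)$ is given. Until Proposition 1 we consider one unknown block, writing $d$ for its size and $f$ for $f^B$.

Some condition on $f$ is needed. If $f$ vanishes near the boundary of $Q$, opposite shifts of $X$ and $\varepsilon$ move the decision boundary without changing the data.

Let $s>d$, and let $e_k$ be the coordinate vectors. We call $f\in\mathcal F^s$ *regular* if:

- **(R1)** $f(0)$ and $f(e_k)$ are linearly independent for each $k$;
- **(R2)** the vector $\int_0^1e^{zx}f(xe_k)\,dx$ is nonzero for each $k$ and all $z\in\mathbb C$;
- **(R3)** $\inf_{t\in\Lambda}|w(t)\hat f(t)|>0$.

Condition (R1) says that $p$ is positive at the two ends of an edge and that the posteriors there differ. For $d=1$, condition (R3) follows from the other two by (2.3) below. For example, $f(x)=(x,1-x)$ is regular.

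Let $P(t)$ be the orthogonal projection of $\mathbb C^c$ onto the complement of $\hat f(t)$. The data determine $\phi(t)\hat f(t)$, and hence $P(t)$ wherever $\phi(t)\ne0$. We shall see that $P=\hat\nu$ for a finite matrix measure $\nu$ on $\mathbb T^d$. This measure is real because $P(-t)=\overline{P(t)}$. Define
$$Ah=(\nu*h)|_Q+\ell(h)\mathbf 1,\qquad \mathbf 1=(1,\dots,1).$$
Since $P\hat f=0$, the class densities solve the linear equation
$$Af=\mathbf 1. \tag{2.1}$$

**Theorem 1.** *Let $s>d$ and let $f\in\mathcal F^s$ be regular. There are $C,N_1$ such that $\|h\|_\infty\le C\|Ah\|_\infty$ for all bounded $h:Q\to\mathbb R^c$, and*
$$\|h\|_\infty\le C\|\Pi Ah\|_\infty\qquad(h\in V_N,\ N\ge N_1). \tag{2.2}$$
*All members of $\mathcal F^s$ sufficiently close to $f$ in the $C^d$ norm are regular and satisfy these bounds with common constants.*

*Proof.* **Step 1: the measure $\nu$.** Consider measures on $\mathbb T^d$ that have an integrable density in some subset of the coordinates and are concentrated at $0$ or $1$ in each remaining coordinate. Their sums form a commutative unital Banach algebra $\mathcal W$ under convolution and the total variation norm. The distribution $\mu=\prod_k(1+\partial_k)f$ has entries in $\mathcal W$, with $\hat\mu=w\hat f$ and $\|\mu\|\le C\|f\|_{C^d}$.

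We follow Gelfand's proof of Wiener's lemma. A dense subalgebra of $\mathcal W$ is generated by the shifts with transforms $e^{it_k}$ and the idempotents with transforms $\mathbf 1(t_k=l)$, $l\in\pi\mathbb Z$. Fix a character and a coordinate $k$. Either the character equals $1$ on exactly one of these idempotents and equals the corresponding $e^{il}$ on the shift, or it vanishes on all of them and equals $\pm1$ on the shift.

Every character is therefore a limit of evaluations at lattice points, in which each $t_k$ is fixed or tends to infinity with $e^{it_k}$ fixed. In particular there are countably many characters. Since the character space is compact, (R3) holds exactly when no character annihilates the vector $\mu$.

It follows that $|\hat\mu|^2$ is the transform of an invertible element of $\mathcal W$. Hence $\hat\mu^\dagger$ and $P=I-\hat\mu\hat\mu^\dagger$ are transforms of measures with entries in $\mathcal W$. Inversion is continuous, so these measures depend continuously on $f$ in the $C^d$ norm.

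**Step 2: a one-dimensional bound.** Write $Lh(z)=\int e^{z\cdot x}h(x)\,dx$, and put $m(z)=\max(1,|e^z|)$ for $z\in\mathbb C$. For a continuously differentiable $u$ on $[0,1]$,
$$zLu(z)=e^zu(1)-u(0)-Lu'(z).$$
Thus $|Lu(z)|\le C\|u\|_{C^1}m(z)/(1+|z|)$. By approximation, $Lh(z)=o(m(z))$ as $|z|\to\infty$ for every $h\in L^1[0,1]$.

For $u(x)=f(xe_k)$, these facts and (R1), (R2) give some $a>0$ with
$$|Lu(z)|\ge a\,m(z)/(1+|z|)\qquad(z\in\mathbb C). \tag{2.3}$$
Such a bound survives small $C^1$ perturbations of $u$. Together with Step 1, this shows that regularity is open in the $C^d$ norm.

Suppose $u$ satisfies (2.3) and $Lh\wedge Lu=0$ with $h\in L^1[0,1]$. Then $Lh=\beta Lu$ with $\beta$ entire and $\beta(z)=o(|z|)$. By Liouville's theorem $\beta$ is constant.

**Step 3: injectivity.** For a proper subset $S$ of $\{1,\dots,d\}$, let $\nu_S$ be the restriction of $\nu$ to $\{x_k=0,\ k\notin S\}$. Let $A_S$ be convolution with $\nu_S$, restricted to $[0,1]^S$. For the full set put $A_S=A$.

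Let $t_k\to\infty$ with $e^{it_k}=\sigma_k\in\{\pm1\}$ for $k\notin S$. By the Riemann–Lebesgue lemma, $P(t)$ tends to the projection $P_{S,\sigma}(t_S)$ onto the complement of
$$\sum_{v\in\{0,1\}^{S^c}}\ \prod_{k\notin S}(-\sigma_k)^{v_k}\ \widehat{f(\cdot,v)}(t_S).$$
This vector is nonzero by (R3). By the same lemma, $\hat\nu_S$ is the average of $P_{S,\sigma}$ over $\sigma$.

Suppose $A_Sh=0$. Taking the inner product with $h$ gives $P_{S,\sigma}\hat h=0$ for all $\sigma$. If $S$ is the full set, it also gives $\ell(h)=0$. Hence $\hat h\wedge\widehat{f(\cdot,v)}=0$ on the lattice for every $v$. The corresponding convolutions are supported in $[0,2]^S$, so they vanish. Therefore
$$Lh\wedge Lf(\cdot,v)=0\quad\text{on }\mathbb C^S. \tag{2.4}$$

If $S$ is proper, choose $k\notin S$ and let all $z_j\to-\infty$. After multiplication by $\prod_j|z_j|$, the vectors $Lf(\cdot,0)$ and $Lf(\cdot,e_k)$ tend to $f(0)$ and $f(e_k)$. By (R1) and (2.4), $Lh$ vanishes on an open subset of $\mathbb R^S$, so $h=0$. For $S=\emptyset$ no limit is needed.

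If $S$ is the full set, then $Lh=\beta Lf$ on $\mathbb R^d$, where $\beta=\sum_jLh_j/Lp$ is real analytic. Fix $k$. Integrate $f$ over the other coordinates against $\prod_{j\ne k}|z_j|e^{z_jx_j}$. As these $z_j$ tend to $-\infty$, the result tends to $f(x_ke_k)$ in $C^1[0,1]$. By Step 2, $\partial_k\beta=0$ on an open set, and hence everywhere. So $h$ is a multiple of $f$, and $\ell(h)=0$ gives $h=0$.

**Step 4: stability.** We show by induction on $|S|$ that $A_S$ is bounded below on $L^\infty$. The operator $A_\emptyset$ is an injective matrix.

For $k\in S$, let $A_{S\setminus k}$ act with $x_k$ as a parameter, so that it commutes with $\Pi_k$. Mass at $x_k=1$ moves the cube off itself and contributes nothing. Apart from the constant term of $A$, the difference $A_S-A_{S\setminus k}$ is thus convolution with components that have a density in $x_k$. Translation in $x_k$ is continuous in total variation on such components. Since $\Pi_k$ is local and reproduces constants,
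$$\|(I-\Pi_k)(A_S-A_{S\setminus k})\|_{\infty\to\infty}\to0\qquad(N\to\infty). \tag{2.5}$$
The induction hypothesis now gives
$$\|(I-\Pi_k)h\|_\infty\le C\|(I-\Pi_k)A_{S\setminus k}h\|_\infty\le C\|A_Sh\|_\infty+o(1)\|h\|_\infty.$$
Summing over $k\in S$ and fixing a large $N$, we obtain
$$\|h\|_\infty\le C\|A_Sh\|_\infty+2\Big\|\prod_{k\in S}\Pi_kh\Big\|_\infty.$$
The last operator has finite rank. A sequence with $\|h_m\|_\infty=1$ and $A_Sh_m\to0$ would therefore have a Cauchy subsequence, whose limit contradicts Step 3. This completes the induction.

For $h\in V_N$ we have $(I-\Pi_k)h=0$. So (2.5) gives $\|(I-\Pi)Ah\|_\infty=o(1)\|h\|_\infty$, which proves (2.2). Both bounds persist near $f$ because $\nu$ depends continuously on $f$. ∎

We return to the full model and call $f$ *admissible* if $f^B$ is regular for every unknown block. If $q=0$, every $f$ is admissible.

**Proposition 1.** *For $s>q$, the admissible functions are open and dense in $\mathcal F^s$ in the $C^s$ norm. A strictly positive $f$ can be approximated by admissible functions that equal a constant multiple of $f$ on $Q_0=[1/4,3/4]^d$.*

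*Proof.* Openness follows from Theorem 1. Positive functions are dense, so it suffices to prove the second claim. We perturb within the Banach space of $C^s$ functions vanishing on $Q_0$. By Baire's theorem, an arbitrarily small perturbation avoids countably many level sets of nonzero continuous linear functionals. Each functional used below is nonzero on a narrow bump in $x_B$ placed at a vertex.

First perturb $f_1$ so that, for every $B$, we have $f_1^B(0)\ne0$ and no character annihilates $\prod_k(1+\partial_k)f_1^B$. This gives (R3). The transforms of $f_1^B$ along the edges are now nonzero entire functions, so they have countably many zeros. Perturb $f_2$ so that its edge transforms do not vanish at these zeros and
$$f_1^B(0)f_2^B(e_k)\ne f_1^B(e_k)f_2^B(0).$$
This gives (R1) and (R2). Finally divide by the total mass. ∎

## 3 Classification with Distorted Training Set

### 3.1 Noise with Polynomial Decay

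With $e_1,\dots,e_c$ now the coordinate vectors of $\mathbb R^c$, put
$$G_n(t)=\frac1n\sum_{l=1}^n e_{\theta_l}\exp(it\cdot\tilde X_l),\qquad G=EG_n=\phi\hat f.$$
Let $G_n^B(t_B)=G_n(t_B,0)$, and let $P_n^B$ be the projection onto its orthogonal complement. Products over $B$ run over the unknown blocks. The rule has three stages.

1. Let $N$ be the least power of two with $N^{s+d/2}>\sqrt n\,\omega_n(N)$, where
$$\omega_n(N)=\min_{\Lambda_N}|\phi_{B_0}|\ \prod_B\min_{\Lambda_N}|wG_n^B|\le1.$$

2. In each unknown block, find $h^B\in V_N$ solving the empirical form of (2.1):
$$\langle P_n^B\hat h^B,K_x\rangle+\ell(h^B)\mathbf 1=\mathbf 1\qquad(x\in[0,1]^B). \tag{3.1}$$
This is a square linear system. Put $h^B=0$ if it is singular.

3. Estimate $1/\phi_B$ by $\rho_B=(G_n^B)^*\hat h^B/\max(|G_n^B|,1/n)^2$. Set
$$f_n(x)=\Big\langle G_n\,\phi_{B_0}^{-1}\prod_B\rho_B,\ K_x\Big\rangle,\qquad \psi_n(x)=\arg\max_j f_{n,j}(x). \tag{3.2}$$

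By Hermitian symmetry $f_n$ is real. The rule is a deconvolution kernel vote whose kernel is learned from the training set.

**Theorem 2.** *Assume that*

(a) *$s>q$ and $f^0\in\mathcal F^s$ is admissible;*

(b) *for some $\gamma\ge0$ and $a_1,a_2>0$, the function $\omega(T)=\min_{\Lambda_T}|\phi|$ satisfies $a_1T^{-\gamma}\le\omega(T)\le a_2T^{-\gamma}$ for $T\ge1$.*

*Then there is a neighbourhood $U$ of $f^0$ in $\mathcal F^s$ such that, for every $f\in U$ satisfying* (M) *and every $n$,*
$$ER(\psi_n)-R^*\le C\,n^{-s(1+\alpha)/(2s+2\gamma+d)}. \tag{3.3}$$
*The constant depends only on $f^0,s,\gamma,a_1,a_2,\alpha,C_0$, the blocks and the functions $\varphi_i$.*

Condition (b) holds if $\phi$ has no zeros and $|t|^\gamma|\phi(t)|$ has a positive limit, which is the setting of [1]. It also holds for the product noise of [3], with $\gamma$ the sum of the coordinate orders.

The case $q=0$, $s=2$, $\alpha=0$ gives the rate of [1] for features in a cube. The case $q=1$ gives that rate in every dimension, for admissible $f$, without knowing the laws of the noise coordinates.

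*Proof.* Take $U$ bounded in $C^s$ and so small that Theorem 1 applies uniformly to the block marginals. We may assume that $n$ is large. For a random vector write $\|Y\|_{(r)}=(E|Y|^r)^{1/r}$, where $r\ge2$ is arbitrary. Call a quantity *negligible* if it is $O(n^{-M})$ for every $M$.

**Step 1: the resolution.** Put
$$N_0=n^{1/(2s+2\gamma+d)},\qquad T=N_0^{1+\eta},\qquad \zeta=N_0^\eta\,T^{\gamma+d/2}n^{-1/2}=N_0^{-s+\eta(1+\gamma+d/2)}.$$
Since $s>q$, we can fix $\eta>0$ so small that
$$T^q\zeta^2\le N_0^{-s},\qquad\text{and hence}\qquad T^q\zeta\to0. \tag{3.4}$$

Let $\xi=(G_n-G)/\phi$, so that $G_n=\phi(\hat f+\xi)$. Let $\mathcal E_0$ be the event that $|G_n-G|\le N_0^\eta n^{-1/2}$ on $\Lambda_T$. Its complement has negligible probability by Hoeffding's inequality. On $\mathcal E_0$,
$$\|\xi\|_{\ell^2(\Lambda_T)}\le C\zeta.$$
The same bound holds for the restriction $\xi^B$ to a block. By (R3) and (3.4), on $\mathcal E_0$ and $\Lambda_T$ we have
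$$|\hat f^B+\xi^B|\asymp|\hat f^B|\asymp1/|w|,\qquad |G_n^B|\asymp|\phi_B|/|w|,\qquad |G_n^B|\ge1/n. \tag{3.5}$$
The last bound uses $T^{\gamma+q}=o(\sqrt n)$.

Thus $\omega_n(N)\asymp N^{-\gamma}$ for $N\le T$, and the selected $N$ lies in $[N_0/C,CN_0]$. This interval contains a bounded number of powers of two. It therefore suffices to treat each deterministic $N\asymp N_0$.

We record two facts, valid for every translate $K$ of a kernel $K_x$, both in $\mathbb T^d$ and in a block.

First, suppose $|a(t)|\le n^C(1+\|t\|)^C$. By (1.2), the frequencies outside $\Lambda_T$ contribute negligibly to $\langle a,K\rangle$.

Second, if $a(t)$ is a bounded deterministic matrix, then
$$\|\langle a\xi,K\rangle\|_{(r)}\le CN^{-s}. \tag{3.6}$$
Indeed, $\langle a\xi,K\rangle$ is a centred average of independent terms bounded by $C\sum|\hat K/\phi|\le CN^{d+\gamma}$. The density of $\tilde X$ modulo $2$ is at most $\|p\|_\infty$. By Parseval's identity, the second moments of the terms are at most $C\sum|\hat K/\phi|^2\le CN^{d+2\gamma}$. Bernstein's inequality and $N^d\le Cn$ give (3.6).

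**Step 2: one block.** Put $u=f^B$ and $\delta=h^B-u$. We drop the superscript $B$ and work on $\mathcal E_0$. Write $A_nh$ for the left side of (3.1), which is an element of $V_N$.

The projections $P_n$ and $P$ annihilate $\hat u+\xi$ and $\hat u$, respectively. The norm of their difference is the sine of the angle between these vectors, so
$$\|P_n-P\|\le|\xi|/|\hat u|\le C|w||\xi|.$$
By the Cauchy–Schwarz inequality, for every $v\in L^2$,
$$\|(A_n-\Pi A)v\|_\infty\le C(T^q\zeta+n^{-1})\|v\|_2=o(1)\|v\|_2. \tag{3.7}$$
With (2.2), this shows that (3.1) is nonsingular and $\|h\|_\infty\le C$.

Since $P_n\hat u=-P_n\xi$, we have
$$(\Pi A-A_n)u(x)=Z(x)+\langle(P_n-P)\xi,K_x\rangle,\qquad Z(x)=\langle P\xi,K_x\rangle.$$
The second term is $O(T^q\zeta^2+n^{-1})=O(N^{-s})$. From $A_nh=\mathbf 1=\Pi Au$ we get
$$\Pi A(h-\Pi u)=(\Pi A-A_n)\delta+(\Pi A-A_n)u+\Pi A(u-\Pi u).$$
Let $H$ be the inverse of $\Pi A$ on $V_N$. It is deterministic, and bounded by (2.2). Hence
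$$|\delta(x)|\le|HZ(x)|+o(1)\|\delta\|_2+CN^{-s}. \tag{3.8}$$

Regard $V_N$ as a space of continuous functions on the disjoint union of the closed cells. By the Hahn–Banach and Riesz theorems, each component of $HZ(x)$ is the integral of $Z$ against a deterministic vector measure of total variation at most $C$. Minkowski's inequality and (3.6) give $\|HZ(x)\|_{(r)}\le CN^{-s}$.

Taking $L^2$ norms in (3.8) gives $\|\delta\|_2\le2\|HZ\|_2+CN^{-s}$. Another use of Minkowski's inequality yields
$$\big\|\mathbf 1_{\mathcal E_0}\|\delta\|_2\big\|_{(r)}+\sup_x\|\mathbf 1_{\mathcal E_0}\delta(x)\|_{(r)}\le CN^{-s}. \tag{3.9}$$

Let $\mathcal E\subset\mathcal E_0$ be the event that, in addition, $\|\delta\|_2\le\zeta$ in every unknown block. Since $r$ is arbitrary and $\zeta\ge N_0^{-s+\eta}$, the complement of $\mathcal E$ has negligible probability.

**Step 3: combining the blocks.** On $\mathcal E$ and for $\|t_B\|\le T$, we have $\phi_B\rho_B=1+D_B$, where
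$$D_B=(\hat u+\xi^B)^\dagger(\hat\delta-\xi^B).$$
Put $D_B=0$ for other $t_B$. By (3.5), $\|D_B\|_{\ell^2}\le CT^q\zeta\le1$. Up to a negligible term,
$$f_n(x)-\Pi f(x)=\Big\langle(\hat f+\xi)\prod_B(1+D_B)-\hat f,\ K_x\Big\rangle. \tag{3.10}$$

For a random sequence $a$, let $[a]=\sup_K\|\mathbf 1_{\mathcal E}\langle a,K\rangle\|_{(r)}$, the supremum being over all translates of the kernels. Write $D_B=\hat k$ with $\|k\|_{L^2(\mathbb T^B)}\le1$. Then
$$\langle D_Ba,K\rangle=\int_{\mathbb T^B} k(y)\,\langle a,K(\cdot+y)\rangle\,dy.$$
The Cauchy–Schwarz and Minkowski inequalities give $[D_Ba]\le C[a]$. After expanding (3.10), it remains to bound $[\xi]$ and $[D_B\hat f]$. The first is covered by (3.6).

For the second, factor $K=K'\otimes K''$ over $B$ and its complement. Put $v(x_B)=\int f(x_B,y)K''(y)\,dy$. Then $\|v\|_{C^q}\le C$ and $\langle D_B\hat f,K\rangle=\langle D_B\hat v,K'\rangle$. By Step 1 of Theorem 1,
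$$\hat v\hat u^\dagger=(w\hat v)(w\hat u)^\dagger=\hat\lambda$$
for a deterministic matrix measure with $\|\lambda\|\le C$.

The identity $|a^\dagger-b^\dagger|=|a-b|/(|a||b|)$ and (3.5) give
$$\sum_{\Lambda_T}\big|D_B\hat v-\hat\lambda(\hat\delta-\xi^B)\big|\le C\sum_{\Lambda_T}|w||\xi^B||\hat\delta-\xi^B|\le CT^q\zeta^2.$$
Consequently
$$\langle D_B\hat f,K\rangle=\int(\lambda*\delta)K'-\langle\hat\lambda\xi^B,K'\rangle+O(N^{-s}). \tag{3.11}$$
By (3.6) and (3.9), $[D_B\hat f]\le CN^{-s}$. Together with (1.2), this proves
$$\sup_x\|\mathbf 1_{\mathcal E}(f_n(x)-f(x))\|_{(r)}\le CN^{-s}.$$

**Step 4: the risk.** If $\psi_n(x)=j$, then $|f_n(x)-f(x)|\ge\Delta_j(x)/2$. By (1.1) and Markov's inequality,
$$ER(\psi_n)-R^*\le \mathbf P(\mathcal E^c)+\sum_j\int_{\Delta_j>0}\Delta_j\min\{1,(CN^{-s}/\Delta_j)^r\}\,dx.$$
Take $r>1+\alpha$ and split the integral at the levels $2^kN^{-s}$, $k\ge0$. By (M), the sum is at most $CN^{-s(1+\alpha)}\sum_k2^{k(1+\alpha-r)}$. This proves (3.3). ∎

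For most distributions the margin condition need not be assumed.

**Corollary 1.** *Let $s\ge2$ and $s>q$. For all $f$ in an open dense subset of $\mathcal F^s$, and all noise satisfying* (b),
$$ER(\psi_n)-R^*=O\big(n^{-2s/(2s+2\gamma+d)}\big).$$

For $s=2$ and $q\le1$ this is $n^{-4/(4+d+2\gamma)}$, the square of the rate in [1].

*Proof.* Require $|F|+|\nabla F|>0$ on $Q$ for every $F=f_i-f_j$, $i\ne j$. This condition is open. It implies (M) with $\alpha=1$, because $Q$ is compact and near each zero of $F$ some partial derivative is bounded away from zero.

The function $F+a+b\cdot x$ violates the condition only if $(a,b)$ lies in the image of the Lipschitz map $x\mapsto(x\cdot\nabla F-F,-\nabla F)$. This image is null in $\mathbb R^{d+1}$. So we obtain density by adding small affine functions to the components of a positive $f$ and normalizing. Now intersect with the set in Proposition 1. ∎

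### 3.2 Noise with Arbitrary Decay

Without condition (b) we use only frequencies near the origin and continue analytically. This device is due to Meister [14] and is also used in [9].

Let $\Gamma=n^{-1}\mathbb Z^d\cap[-1,1]^d$. Choose $h\in\mathcal F^s$ and a characteristic function $\phi'$, with the prescribed blocks and the known factor $\phi_{B_0}$, that minimize
$$\max_\Gamma|G_n-\phi'\hat h|+n^{-1/3}\|h\|_{C^s}$$
to within $n^{-1/3}$. The criterion is 1-Lipschitz in the finite vector $G_n|_\Gamma$, so the choice can be made measurably. Put $\bar\psi_n=\arg\max_jh_j$.

**Theorem 3.** *Let $s>q$, and let $f\in\mathcal F^s$ be admissible and satisfy* (M). *For every noise law with the prescribed independent blocks,*
$$ER(\bar\psi_n)-R^*=O\big((\log\log n/\log n)^{s(1+\alpha)}\big).$$

For $s=2$ and Gaussian noise with independent coordinates, this improves the order $1/\log n$ of [1] for admissible $f$. The rule is not told that the noise is Gaussian.

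*Proof.* Outside an event of negligible probability, $\max_\Gamma|G_n-G|\le n^{-1/3}$. Comparison with $(f,\phi)$ then gives $\|h\|_{C^s}\le C$ and $|\phi\hat f-\phi'\hat h|\le Cn^{-1/3}$ on $\Gamma$.

Choose $\tau\in(0,1)$ with $|\phi|\ge1/2$ for $\|t\|\le\tau$. At grid points in this cube,
$$\hat f=\hat h\prod_B(\phi_B'/\phi_B)+O(n^{-1/3}),\qquad \hat f^B=(\phi_B'/\phi_B)\hat h^B+O(n^{-1/3}).$$
Hence the functions
$$\hat h^B\wedge\hat f^B\qquad\text{and}\qquad \hat h\prod_B|\hat f^B|^2-\hat f\prod_B(\hat f^B)^*\hat h^B \tag{3.12}$$
are $O(n^{-1/3})$ at these points. They are transforms of measures on $[-3,3]^d$ of bounded variation. In particular they are Lipschitz, so the bound holds for all $\|t\|\le\tau$.

Restrict them to a line through the origin and take Taylor polynomials of degree $k-1$. The remainders are at most $C(3de\|t\|/k)^k$. Chebyshev's growth bound for polynomials then bounds (3.12) on $\|t\|\le T$ by
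$$C(2T/\tau)^kn^{-1/3}+C(6deT/k)^k.$$
Take $k=\lceil6de^2T\rceil$ and $T=a\log n/\log\log n$ with $a$ small. The bound becomes $Ce^{-T}$.

Put $\delta^B=h^B-f^B$. By (R3), on $\Lambda_T$,
$$|P^B\hat\delta^B|+\Big|\hat h-\hat f\prod_B(1+D_B)\Big|\le CT^{2d}e^{-T},\qquad D_B=(\hat f^B)^\dagger\hat\delta^B. \tag{3.13}$$

Let $J$ be a product Jackson kernel: a probability density with frequencies in $\Lambda_T$ and first absolute moment $O(1/T)$. For $N=\lfloor\beta T\rfloor$ we have $\|K_x-J*K_x\|_1\le C\beta$. Since $\ell(\delta^B)=0$, the bounds (1.2), (2.2) and (3.13) give
$$\|\delta^B\|_\infty\le C\|\Pi A\delta^B\|_\infty+CN^{-s}\le C\beta\|\delta^B\|_\infty+CN^{-s}.$$
Fix $\beta$ small. Then $\|\delta^B\|_\infty\le CT^{-s}$, and so $\|D_B\|_{\ell^2(\Lambda_T)}\le CT^{q-s}\le1$.

Apply Step 3 of the preceding proof to each realization, with $\xi=0$ and the kernels $J*K_x$. These are product kernels with bounded $L^1$ norms and no frequencies outside $\Lambda_T$. Only the first term of (3.11) remains, and we get $|\int(h-f)(J*K_x)|\le CT^{-s}$. Thus
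$$\|h-f\|_\infty\le C\beta\|h-f\|_\infty+O(T^{-s}).$$
For small $\beta$ this gives $\|h-f\|_\infty=O(T^{-s})$. Now apply (1.1) and (M). ∎

## 4 Lower Bounds

In this section $c=2$, and infima run over all rules based on the distorted training set. The first result shows that, for $\alpha=0$ and $\alpha=1$, knowing the noise does not improve (3.3).

**Theorem 4.** *Let $s>\max(q,1)$ and $\alpha\in\{0,1\}$. Let the noise be known and bounded, with $|\phi(t)|\le C(\min_k|t_k|)^{-\gamma}$ on $\mathbb R^d$. There is an admissible $f^0$ such that, in every sufficiently small neighbourhood $U$ of $f^0$ in $\mathcal F^s$, condition* (M) *holds uniformly and*
$$\liminf_{n\to\infty}\ n^{s(1+\alpha)/(2s+2\gamma+d)}\inf_{\psi}\sup_{f\in U}\{ER(\psi)-R^*\}>0.$$

For every $\gamma>0$ some noise satisfies both this assumption and (b). Let $p_\gamma$ be the Bessel density, with transform $(1+|t|^2)^{-\gamma/2}$. Let $\chi$ be an even, smooth, compactly supported density with $\hat\chi\ge0$. The density proportional to $\chi p_\gamma$ has transform of order $(1+|t|)^{-\gamma}$. For several blocks, take products of such densities with orders summing to $\gamma$. Thus the polynomial rate of [1] is sharp in the worst case, although Corollary 1 improves it generically.

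*Proof.* Start from $f_1+f_2=1$ and $f_1-f_2=\alpha(x_1-1/2)$. Proposition 1 gives a positive admissible $f^0$ with $f_1^0-f_2^0=a\alpha(x_1-1/2)$ on $Q_0$, where $a$ is close to $1$. If $\alpha=1$, then $\partial_1(f_1-f_2)\ge1/2$ on $Q$ for all $f$ near $f^0$, which gives (M).

Let $\varphi$ be the $d$-fold product of a function in $C_c^\infty(-1/2,1/2)$ that equals $1$ on $[-1/4,1/4]$ and has vanishing moments of orders $0,\dots,\lceil\gamma\rceil$. Put $b=n^{-1/(2s+2\gamma+d)}$. Choose disjoint cubes of side $b$ in $Q_0$, with centres $x^i$ and number of order $b^{\alpha-d}$. If $\alpha=1$, centre them on $\{x_1=1/2\}$. For signs $\sigma_i$ put
$$f^\sigma=f^0+\kappa b^s\sum_i\sigma_i\varphi((x-x^i)/b)\,(1,-1).$$
These functions lie in $U$ if $\kappa$ is small.

The observed class densities are bounded below on $Q_0+\operatorname{supp}\varepsilon$. Indeed, by compactness $\mathbf P(\|\varepsilon-y\|\le1/4)$ is bounded below for $y\in\operatorname{supp}\varepsilon$. By Plancherel's identity, changing one sign therefore gives a one-observation $\chi^2$ divergence of at most
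$$C\kappa^2b^{2s+d+2\gamma}\int|\hat\varphi(t)|^2(\min_k|t_k|)^{-2\gamma}dt\le C\kappa^2/n.$$
For small $\kappa$ the two training sets are within total variation $1/2$.

In cube $i$ there is a fixed set, of volume of order $b^{d+\alpha(s-1)}$, on which $\sigma_i(f_1^\sigma-f_2^\sigma)\ge\kappa b^s$. Average over the signs, as in Assouad's lemma [15]. Every rule errs at each point of this set with probability at least $1/4$. The average excess risk is thus at least a constant times $b^{\alpha-d}\,b^{d+\alpha(s-1)}\,b^s=b^{s(1+\alpha)}$. ∎

The next result shows that, for unstructured noise, the threshold $d$ in the condition $s>d$ cannot be lowered. Let $\mathcal N_\gamma$ be the set of noise laws with $1/2\le(1+|t|^2)^{\gamma/2}|\phi(t)|\le3$ for all $t$.

**Theorem 5.** *Let $0<s<d$ and $\gamma>0$. Let $f^0\in\mathcal F^s$ be strictly positive and infinitely differentiable on $Q$, with $f_1^0(x^0)=f_2^0(x^0)$ at an interior point $x^0$. For every neighbourhood $U$ of $f^0$ in $\mathcal F^s$ and every $\beta>0$,*
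$$n^\beta\inf_\psi\ \sup_{f\in U,\ \phi\in\mathcal N_\gamma}\{ER(\psi)-R^*\}\to\infty.$$

This applies even to regular $f^0$. For known noise, Theorem 2 gives a polynomial rate on a small neighbourhood of the same $f^0$.

*Proof.* We cancel $\hat f^0$ near one high frequency, so that the noise can be changed there without being detected. Fix $M$, put $\eta=\min(d-s,\gamma)/(4d)$, and let $m$ be a sufficiently large integer. Let $T\to\infty$, and put $t^0=(T,\dots,T)$, $\sigma=T^{3\eta}$ and $\rho=T^\eta$.

**Step 1: cancellation.** For $\|t-t^0\|\le T/2$, repeated integration by parts gives
$$\hat f^0(t)=\sum_{v\in\{0,1\}^d}e^{it\cdot v}a_v(t)+O(T^{-m}).$$
Each $a_v$ is a finite combination of monomials $\prod_k t_k^{-j_k}$ with all $j_k\ge1$. Hence $|\partial^ja_v|\le CT^{-d-|j|}$.

Choose smooth $\varphi_{v,j}$, supported in the interior of $Q-v$, with $\partial^{j'}\hat\varphi_{v,j}(0)=\mathbf 1(j=j')$ for $|j|,|j'|<m$. Put
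$$z(x)=\sum_ve^{-it^0\cdot(x-v)}\sum_{|j|<m}\sigma^{d+|j|}\,\partial^ja_v(t^0)\,\varphi_{v,j}(\sigma(x-v)).$$
Then $z$ is supported in $Q$ near the vertices, and $\|z\|_{C^s}\le CT^{s-d}\sigma^d\to0$. The coefficient of $e^{it\cdot v}$ in $\hat z$ has the same Taylor polynomial of degree $m-1$ at $t^0$ as $a_v$.

Take a smooth $\vartheta$, supported inside $Q$ and equal to $1$ near $x^0$. Put
$$g=f^0-z-\bar z-\tfrac32T^{-d}\vartheta\,(1,-1),\qquad u=T^{-d}\vartheta\cos(t^0\cdot(x-x^0))\,(1,-1).$$
Taylor's formula and the rapid decay of $\hat\varphi_{v,j}$ and $\hat\vartheta$ give $\hat g(t)=O(T^{-\eta m})$ for $\|t\mp t^0\|\le T^{2\eta}$. They also give $\ell(g)=1+O(T^{-M})$.

**Step 2: a second noise law.** With $\chi$ as above, define $\kappa\in C_c^\infty$ by $\hat\kappa=1-(1-\hat\chi)^m$. Put $k(x)=2\rho^d\kappa(\rho x)\cos(t^0\cdot x)$, so that
$$\hat k(t)=\hat\kappa((t-t^0)/\rho)+\hat\kappa((t+t^0)/\rho)\in[0,2].$$
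The function $\hat\kappa$ decays rapidly and equals $1+O(|t|^m)$. For large $m$, Plancherel's identity and the boundedness of the supports give
$$\|g*k\|_1+\|u*k-u\|_1+|\hat k(0)|=O(T^{-M}). \tag{4.1}$$

We claim that $|p_\gamma*k|\le p_\gamma$ for large $T$. On $|x|\le2$ the density $p_\gamma$ is bounded below, while $\|p_\gamma*k\|_\infty\le C\rho^dT^{-\gamma}\to0$. For $|x|\ge1$ the Bessel density satisfies $|\nabla p_\gamma|\le Cp_\gamma$. Since $\|k\|_1\le C$ and $k$ is supported in a ball of radius $C/\rho$, we get $|p_\gamma*k|\le(|\hat k(0)|+C/\rho)p_\gamma$ on $|x|\ge2$. This proves the claim. Therefore
$$p'=(p_\gamma+p_\gamma*k)/(1+\hat k(0))$$
is a density in $\mathcal N_\gamma$.

**Step 3: two hypotheses.** Compare $(g+2u)/\ell(g)$ under noise $p_\gamma$ with $(g+u)/\ell(g)$ under noise $p'$. Both functions lie in $U$ for large $T$. By (4.1), the laws of one observation are within total variation $O(T^{-M})$. For $T=n^{2/M}$, the distance between the laws of the training sets tends to zero.

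On the ball of radius $T^{-d-1}$ about $x^0$, the difference $f_1-f_2$ equals $(1+o(1))T^{-d}$ under the first hypothesis and $-(1+o(1))T^{-d}$ under the second. Under one of them, every rule therefore has expected excess risk at least a constant times $T^{-d(d+2)}=n^{-2d(d+2)/M}$. Since $M$ is arbitrary, the theorem follows. ∎

## 5 Concluding Remarks

For admissible distributions on a known cube, the labels suffice to classify at the known-noise rate, provided the smoothness exceeds the size of every unknown noise block. For unstructured noise with polynomial decay there is a transition at $s=d$. Above it the known-noise rate holds locally uniformly. Below it no polynomial rate does, near any of the distributions in Theorem 5.

Several questions remain open. We have not treated the borderline case $s=q$. Our lower bound for known noise covers only two classes, $\alpha\in\{0,1\}$ and bounded noise. The rules use $s$, the cube and the partition into blocks, and the constants may deteriorate near inadmissible distributions. It would be useful to adapt to $s$ and to allow curved or unknown supports.
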